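# Metastable Tracking by UCB1 in Latent-State Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unmodified UCB1 algorithm when bounded rewards depend on a hidden Markov state that jumps between any two states with probability of order $q\to0$ per round. Let $v$ be the smallest, over states, of the best arm's mean, and let $\bar\mu^*$ be the stationary mean of the best fixed arm. If $v\ge\bar\mu^*$, the average reward of UCB1 converges to $v$, uniformly over horizons $1/q\ll T\le e^{o(1/q)}$. In particular, if all states have the same optimal value, UCB1 has vanishing per-round dynamic regret on these horizons, although it never forgets, restarts or schedules probes. The exponential lifetime is sharp when every reward law has $0$ in its support: the advantage over the best fixed arm is gone by time $e^{O(1/q)}$. For Bernoulli Thompson sampling, any such advantage is gone once $T\gg q^{-2}$. If $v<\bar\mu^*$, the plateau can be random, and we show that it is confined to an explicit finite set outside a sparse set of horizons.

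## 1 Introduction

In a latent-state bandit, the rewards of all arms depend on a Markov chain that the learner neither observes nor influences. Jin et al. [1] propose lagged contexts and probing for this setting. They motivate these tools by a heuristic account of UCB1 [2]: its sample means average over states, so it settles on one arm that is best for some mixture of states. Yet in all fourteen rows of their regret table, UCB1 beats the oracle that plays the best single arm. This raises the question behind their work: what does a standard bandit algorithm lose by ignoring the hidden state?

As an example, take two equally likely, persistent states in which the arm means are $(0.9,0.1)$ and $(0.1,0.9)$. Every fixed arm earns $0.5$. We prove that UCB1 earns nearly $0.9$, and that it keeps doing so through exponentially many state changes. The cause is the confounding itself. Each arm is sampled mostly when it is good, so the biased sample means stay nearly tied, and a short run of poor rewards triggers a switch.

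### 1.1 Key Challenges

1. **First-order bias.** The sample means do not concentrate around the stationary means on the horizons of interest. The usual analysis of optimism does not apply.
2. **Accumulating losses.** Each switch can lower the common level of the indices. These losses must be summed over exponentially many state changes.
3. **Rarely played arms.** One pull moves the index of a rarely played arm a long way. Several such arms, each pulled in the wrong state, could drag the level down.

### 1.2 Our Contributions

All results concern rewards in $[0,1]$ and chains whose off-diagonal transition probabilities are all of order $q$.

1. **The value of UCB1.** If $v\ge\bar\mu^*$, UCB1 earns $v+o(1)$ per round for $1/q\ll T\le e^{o(1/q)}$. This holds for any fixed numbers of arms and states and any exploration constant (Theorem 1, Corollary 1).
2. **Its lifetime.** If the reward laws have $0$ in their support, the advantage over fixed arms ends by time $e^{O(1/q)}$ (Theorem 1(c)).
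3. **The remaining case.** If $v<\bar\mu^*$, the average reward at most horizons in this range is near $v$ or near the stationary mean of one arm (Theorem 2). Which value occurs can be random (Example 2).
4. **A separation.** With Bernoulli rewards, Thompson sampling has no advantage over fixed arms once $T\gg q^{-2}$ (Theorem 3).

### 1.3 Related Work

*Restless bandits.* Tekin and Liu [3] and Grünewälder and Khaleghi [4] compete with the best fixed arm by modifying UCB, using regenerative cycles or long batches. These modifications suppress the sampling bias. We analyze what the bias does when it is left in place.

*Learning the dynamics.* Ortner et al. [5] and Zhou et al. [6] estimate the Markov model and compete with dynamic policies. Jin et al. [1] avoid this estimation and bound the dynamic regret of an idealized probing policy. These methods are all designed for changing states.

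*Non-stationary bandits.* Discounting and sliding windows [7] track changes by discarding data. Garivier and Moulines [7] also show that policies with logarithmic stationary regret can miss an increase in the mean of an inferior arm. Our formula agrees with this: UCB1 captures none of the excess of the optimal value over its minimum.

*Misspecified algorithms.* Fan and Glynn [8] show that serial dependence can give optimized UCB algorithms polynomial regret. This is the closest analysis we know of a standard index policy under dependent rewards. It concerns rare trajectories of a fixed instance, whereas we describe typical trajectories under a common slow state.

*Tools.* The monotonicity in Lemma 1 resembles the prevailing charge in Weber's proof of the Gittins index theorem [9]. We also use a ballot inequality [10], splitting of Markov chains [11], and summation by parts with the Poisson equation [12].

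## 2 Setup and Notations

*Latent-state bandit model.* There are $K\ge2$ arms and $S\ge2$ states. The chain $(s_t)_{t\ge0}$ has an arbitrary initial law. For a fixed $\alpha\in(0,1]$ and some $q\le1/4$, its transition matrix satisfies
$$
P_{ss}\ge1-q,\qquad P_{ss'}\ge\alpha q\quad(s\ne s'). \tag{1}
$$
Given the states, the reward vectors $Y_t\in[0,1]^K$ are independent, and the law of $Y_t$ depends only on $s_t$. Arm $a$ has mean $\mu_{s,a}$ in state $s$. The learner observes only $r_t=Y_{t,a_t}$.

*Benchmarks.* With $\pi$ the stationary distribution, define
$$
\bar\mu_a=\sum_s\pi_s\mu_{s,a},\qquad \bar\mu^*=\max_a\bar\mu_a,\qquad v=\min_s\max_a\mu_{s,a}.
$$
The average reward is $\bar r_t=t^{-1}\sum_{u<t}r_u$. The dynamic regret is $R_T=\sum_{t\le T}(\max_a\mu_{s_t,a}-\mu_{s_t,a_t})$.

*The algorithm.* Let $N_a(t)$, $X_a(t)$ and $m_a(t)=X_a(t)/N_a(t)$ be the number of pulls, total reward and sample mean of arm $a$ before round $t$. UCB1 plays each arm once and then maximizes
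$$
I_a(t)=m_a(t)+\sqrt{B_t/N_a(t)},\qquad B_t=c\log t,
$$
with any deterministic tie-breaking rule. We allow any $c>0$; the original choice is $c=2$.

*Notations.* Put $w=\lceil1/q\rceil$, $U_t=\max_aI_a(t)$ and $M_t=\max_{a\ne a_t}I_a(t)$. A *switch* is a round $\tau\ge K+2$ with $a_\tau\ne a_{\tau-1}$. A *block* is a maximal run of pulls of one arm. Constants may depend on $S,K,c,\alpha$, the reward laws and the accuracy $\varepsilon$. They do not depend on $q$, on the matrix satisfying (1), or on the initial law.

## 3 Indices as a Common Level

The following lemma holds for every reward sequence. Write $\tilde I_a(t)=I_a(t)/\sqrt{\log t}$. Each $o(1)$ is deterministic and vanishes as the times involved grow.

**Lemma 1 (Common level).**

1. If arm $a$ is idle in round $t$ or in round $t-1$, then $\tilde I_a(t)=\min_{K<u\le t}\tilde I_a(u)$. At a switch, this holds for every arm.
2. $M_t-o(1)\le\bar r_t\le U_t$.
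3. If $\tau$ is a switch and $K<u<\tau$, then $U_\tau\le M_u\sqrt{\log\tau/\log u}$. Hence $U_\tau=\bar r_\tau+o(1)$.
4. If $t$ lies in the block that starts at a switch $\tau$, then $\bar r_t\ge\bar r_\tau-o(1)$.

The proof is in Appendix A.

### 3.1 Intuition

At each switch, the top index equals the average reward so far. Apart from the slow growth of $\log t$, this level can only fall. The played arm builds up credit when it pays more than the level, and it is dropped when that credit is spent.

Suppose the level exceeds $v$. Then some state makes every arm pay less than the level, and continued switching drains the level at a constant rate per unit of $\log t$.

Suppose instead that the level is below $v$. Then every state has an arm that can sustain it. A state change should cost only $O(1)$ credit, which lowers the level by $O(1/t)$. The total loss should therefore be about $\sum_{t\le T}q/t\approx q\log T$. The main work is to prove this when some arms have far fewer than $t$ pulls.

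## 4 The Plateau of UCB1

**Theorem 1 (Value and lifetime).** For every $\varepsilon>0$ there are constants $A,\kappa,q_0>0$ such that, under (1) with $q\le q_0$, the following hold together with probability at least $1-\varepsilon$.

- **(a)** $\bar r_T\ge v-\varepsilon$ for all $T\in[1/q,\,e^{\kappa/q}]$.
- **(b)** $\bar r_T\le\max\{v,\bar\mu^*\}+\varepsilon$ for all $T\ge A/q$.
- **(c)** If $0$ is in the support of every arm's reward in every state, then $\bar r_T\le\bar\mu^*+\varepsilon$ for all $T\ge e^{A/q}$.

Part (a) is proved in Appendix B, and parts (b) and (c) in Appendix C.

**Corollary 1 (The cost of ignoring the state).** Let $P=I+q\Lambda$, where $\Lambda$ is a fixed generator with positive off-diagonal entries and exit rates at most one. Suppose $v\ge\bar\mu^*$. If $q\to0$, $qT\to\infty$ and $q\log T\to0$, then $\bar r_T\to v$ in probability and
$$
\frac{\mathbb E R_T}{T}\longrightarrow\sum_s\pi_s\max_a\mu_{s,a}-\min_s\max_a\mu_{s,a}.
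$$
In particular, $\mathbb ER_T=o(T)$ if $\max_a\mu_{s,a}$ does not depend on $s$. The condition $v\ge\bar\mu^*$ is then automatic.

This follows from (a) and (b), because rewards are bounded and the chain mixes in $O(1/q)$ rounds.

**Example 1.** Take two equally likely states with means $(0.9,0.2)$ and $(0.1,0.7)$. The best fixed arm earns $0.5$ and the state-aware oracle earns $0.8$. In the limit of Corollary 1, UCB1 earns $0.7$. Thus probing can gain at most $0.1$ per round over UCB1, although the gap between the two oracles is $0.3$.

### 4.1 When a Fixed Arm Exceeds $v$

Let $\mathcal V=\{v\}\cup\{\bar\mu_a:\bar\mu_a>v\}$.

**Theorem 2 (Possible plateaus).** For every $\varepsilon>0$ there are $A,\kappa,q_0>0$ such that, under (1) with $q\le q_0$ and for each $T\in[1/q,e^{\kappa/q}]$, with probability at least $1-\varepsilon$,
$$
\sum_{1/q\le t\le T}\frac{\mathbf 1\{\operatorname{dist}(\bar r_t,\mathcal V)>\varepsilon\}}{t}\le A\left(1+\log\frac{\log T}{\log(1/q)}\right).
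$$

Without the indicator, the sum is about $\log(qT)$. For $T=q^{-10}$, for instance, the exceptional horizons have weight $O(1)$ out of about $9\log(1/q)$. The proof is in Appendix C.

The set $\mathcal V$ cannot in general be replaced by one number.

**Example 2.** Take a stationary two-state chain that changes state with probability $q$. Rewards are noiseless, equal to $(0,0)$ in state 1 and $(1/2,1)$ in state 2. For each of the two arms, with probability bounded away from zero as $q\to0$, UCB1 plays that arm in every round $t$ with $4w<t<e^{w/(64c)}$. Both plateaus $1/4$ and $1/2$ therefore occur. Appendix D verifies this.

## 5 Comparison with Thompson Sampling

**Theorem 3.** Under (1) with Bernoulli rewards, Thompson sampling with independent uniform priors satisfies, for every $T$,
$$
\frac1T\,\mathbb E\sum_{t\le T}r_t\le\bar\mu^*+\frac{5}{\alpha q}\sqrt{\frac KT}.
$$

The proof is in Appendix D. Posterior randomization makes the selection probabilities move too slowly to follow the state.

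### 5.1 A Unified View

Consider the chains of Corollary 1, Bernoulli means in $(0,1)$, and $v>\bar\mu^*$. The limiting average rewards are as follows.

| Horizon | UCB1 | Thompson sampling |
|---|---|---|
| $1/q\ll T\lesssim q^{-2}$ | $v$ | not determined here |
| $q^{-2}\ll T\le e^{o(1/q)}$ | $v$ | at most $\bar\mu^*$ |
| $\log T\gg1/q$ | at most $\bar\mu^*$ | at most $\bar\mu^*$ |

An analysis that fixes the chain and lets $T\to\infty$ sees only the last row.

## 6 Conclusion

For slow, fully connected chains with $v\ge\bar\mu^*$, UCB1 earns the optimal value of the worst state for an exponentially long time. On those horizons, its loss from ignoring the state is the mean excess of the optimal value over its minimum. Changes in the identity of the optimal arm cost nothing to first order.

The results are asymptotic in $q$ and assume bounded rewards, so they do not predict the numerical values in the Gaussian experiments of [1]. Sparse transition graphs, the law of the plateau when $v<\bar\mu^*$, and the exact decay on the scale $\log T\asymp1/q$ remain open.

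## A Preliminaries

Let $\mathcal F_t$ contain all states, rewards and actions through round $t$. The indices in round $t$ are $\mathcal F_{t-1}$-measurable. The letters $C$ and $\theta$ denote positive constants that may change from line to line.

Every entry of $P$ is at least $\alpha q$, so
$$
\big|\mathbb E[Y_{t+j,a}\mid\mathcal F_t]-\bar\mu_a\big|\le(1-\alpha q)^j. \tag{2}
$$

Define the *credit* of arm $a$ at level $y$ by
$$
Q_a(t;y)=N_a(t)\,(I_a(t)-y)=X_a(t)+\sqrt{B_tN_a(t)}-yN_a(t).
$$
Three facts follow directly from the definitions.

- **(F1)** If $I_a(t)<1$, then $N_a(t)>B_t$.
- **(F2)** $Q_a(t+1;y)\ge Q_a(t;y)+(r_t-y)\mathbf 1\{a_t=a\}$. Hence, if $a_t=a$ and $y\le\min\{1,U_t\}$, then $I_a(t+1)\ge y-1/N_a(t+1)$. By (F1), also $I_a(t+1)\ge y-1/B_{t+1}$.
- **(F3)** If $a_t\ne a$, then $I_a(t+1)\ge I_a(t)$ and $\tilde I_a(t+1)\le\tilde I_a(t)$.

**Lemma 2 (Ballot inequality).** A stationary ergodic sequence in $[-1,1]$ with mean $\gamma>0$ has all its partial sums nonnegative with probability at least $\gamma$.

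*Proof.* Let $S_n$ be the partial sums and $F_j=\min_{k\ge j}S_k$. Then $F_n/n\to\gamma$ almost surely. We have $F_{j+1}>F_j$ only if $S_k\ge S_j$ for all $k>j$, and in that case $F_{j+1}-F_j\le1$. So $F_n-F_0$ is at most the number of such $j<n$. Divide by $n$ and apply Fatou's lemma and stationarity. ∎

**Proof of Lemma 1.** *Part 1.* Use induction on $t$; the case $t=K+1$ is trivial. If $a$ is idle in round $t-1$, the claim follows from (F3). Otherwise $a$ is played in round $t-1$ and some $b\ne a$ is played in round $t$. Let $[\tau,t)$ be the part after round $K$ of the block of $a$. For $u\in[\tau,t)$,
$$
\tilde I_a(t)\le\tilde I_b(t)\le\tilde I_b(u)\le\tilde I_a(u).
$$
By induction, $\tilde I_a(\tau)$ is a running minimum, which proves the claim.

*Part 2.* Every sample mean is at most $U_t$, so $\bar r_t\le U_t$. Part 1, applied to the idle arm attaining $M_t$, gives $U_u\ge(1-o(1))M_t$ for $u\in[t/\log t,t]$. An arm last played in this range therefore has
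$$
X_a(t)\ge(N_a(t)-1)(1-o(1))M_t-\sqrt{B_tt}.
$$
Every other arm has at most $t/\log t$ pulls. Summing over arms gives $\bar r_t\ge(1-o(1))M_t-o(1)$. Now use $\bar r_t\le1$.

*Part 3.* Let $\sigma\le\tau$ be the first switch after $u$. Then $a_\sigma\ne a_u$, and part 1 gives
$$
\frac{U_\tau}{\sqrt{\log\tau}}\le\frac{U_\sigma}{\sqrt{\log\sigma}}\le\tilde I_{a_\sigma}(u)\le\frac{M_u}{\sqrt{\log u}}.
$$
For the second claim, take $u=\tau-1$ and use part 2.

*Part 4.* Let $b=a_{\tau-1}$. By (F3), (F2) and part 2,
$$
M_t\ge I_b(\tau)\ge\min\{1,U_{\tau-1}\}-1/B_\tau\ge\bar r_\tau-o(1).
$$
Apply part 2 at time $t$. ∎

## B Proof of Theorem 1(a)

We may assume $v>0$. Shrink $\varepsilon$ so that $5\varepsilon<v$ and no $\mu_{s,a}$ lies in $[v-5\varepsilon,v)$. Call arm $a$ *good* in state $s$ if $\mu_{s,a}\ge v$, and *bad* otherwise. Every state has a good arm, and bad arms have mean below $v-5\varepsilon$. We prove the bound $v-4\varepsilon$, which suffices. Throughout, $q$ is sufficiently small and $T=\lceil e^{\kappa/q}\rceil$.

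### B.1 Initialization

Let $t_0=\lceil q^{-1/2}\rceil$ and $\beta=B_{t_0}$, so that $\beta\to\infty$. We claim that with probability $1-o(1)$,
$$
I_a(t_0)\ge v-2\varepsilon\quad\text{for all }a. \tag{3}
$$
With probability $1-o(1)$, the state is constant before $t_0$. Condition on this and on that state. Let $g$ be a good arm and put $t_1=\lfloor\beta\rfloor$. By Hoeffding's inequality, the probability that for some $n$ the first $n$ rewards of $g$ average less than $v-\varepsilon-\sqrt{B_{t_1}/n}$ is at most
$$
\sum_ne^{-2n\varepsilon^2-2B_{t_1}}=o(1).
$$
Outside this event, $U_t\ge v-\varepsilon$ on $[t_1,t_0]$. An arm with $N_a(t_0)\le\beta$ has index at least $1$ at time $t_0$. Any other arm was last played in $[t_1,t_0)$, so its index is at least $v-\varepsilon-1/\beta$ by (F2) and (F3). This proves (3).

Now condition only on $\mathcal F_{t_0-1}$, on a history satisfying (3). For $t\ge t_0$, define
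$$
L_t=\min\Big\{v-2\varepsilon,\ \min_{t_0\le u\le t}U_u\Big\}.
$$
By (3), (F2) and (F3),
$$
I_a(t)\ge L_t-1/N_a(t)\qquad\text{for all }a\text{ and }t\ge t_0. \tag{4}
$$
Let $\zeta$ be the first time that $L_t<v-3\varepsilon$, capped at $T$. Split the descent of $L$ by state:
$$
L_{t_0}-L_\zeta=\sum_sD_s,\qquad D_s=\sum_{t_0\le t<\zeta}(L_t-L_{t+1})\mathbf 1\{s_t=s\}.
$$
Fix a state $s$, and let $G$ be its set of good arms. Below, "good" and "bad" refer to this $s$, whatever the current state is. Put
$$
J(t)=\max_{g\in G}I_g(t),\qquad n(t)=\max\Big\{\beta,\sum_{g\in G}N_g(t)\Big\},\qquad\Gamma(t)=(L_t-J(t))^+.
$$
Applying (4) and (F1) to the most played good arm gives
$$
\Gamma(t)\le K/n(t)\le\varepsilon. \tag{5}
$$

### B.2 Distance to the next pull of a good arm

Call round $t$ a *low pull* if $a_t\in G$ and $J(t)\le v-\varepsilon$. Define
$$
\hat J(t)=\min\{J(t),v-\varepsilon\},\qquad\Phi(t)=\sum_{a\notin G}Q_a(t;\hat J(t))^+.
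$$
At a low pull, $\Phi(t)=0$. We claim that in every round
$$
\Phi(t+1)\ge\Phi(t)-2. \tag{6}
$$
This is trivial at a low pull. In any other round, either $\hat J(t)$ is at its cap or no good arm is played. In both cases $\hat J(t+1)\le\hat J(t)+1/t$, using (F3) in the second. Since $\sum_aN_a(t+1)=t$, this change of level lowers $\Phi$ by at most $1$. By (F2), the pull itself lowers $\Phi$ by at most $1$. This proves (6).

We will bound $\mathbb ED_s$ in terms of
$$
\Sigma=\sum_{t_0\le u<\zeta}\frac{\mathbf 1\{\Phi(u)\le4w\}}{n(u)},
$$
and then bound $\mathbb E\Sigma$.

### B.3 Charging the descent to $\Sigma$

If round $t$ is not a low pull, then
$$
L_t-L_{t+1}\le\Gamma(t)-\Gamma(t+1). \tag{7}
$$
To see this, first suppose that no good arm is played. Then $J(t+1)\ge J(t)$, which suffices if $L_{t+1}=L_t$. If $L_{t+1}<L_t$, then $L_{t+1}=U_{t+1}\ge J(t+1)\ge J(t)$, and (7) follows again. Now suppose that a good arm is played with index above $v-\varepsilon$. Then (F2) gives $J(t+1)\ge v-2\varepsilon$, so $L_{t+1}=L_t$ and $\Gamma(t+1)=0$.

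Divide $[t_0,\zeta)$ into windows starting at $u_j=t_0+jw$. Call a window *active* if it contains a low pull. Sum (7) over inactive windows and telescope, using $\Gamma(t_0)=0$. The total descent in inactive windows is then at most the sum of the values of $\Gamma$ at the ends of active windows. By (5), this is at most $\sum_{j\text{ active}}K/n(u_j)$.

Next, inside $[u_j,u_j+w)$, consider a maximal run $[\tau,\tau')$ of rounds in state $s$. Let $g$ be the most played good arm at time $\tau$. Let $W\ge0$ be the largest partial sum of $v-2\varepsilon-r$ over the pulls of $g$ in this run. By (4) and (F2),
$$
Q_g(u;L_\tau)\ge-1-W\qquad(\tau\le u\le\tau').
$$
Whenever $I_g(u)<L_\tau$, (F1) and the choice of $g$ give $N_g(u)\ge n(\tau)/K$. Hence
$$
L_\tau-L_{\tau'}\le K(1+W)/n(u_j).
$$
Given the state path and the earlier rewards, the increments defining $W$ have mean at most $-2\varepsilon$. Hoeffding's lemma and the maximal inequality for supermartingales give $\mathbb P(W\ge x)\le e^{-16\varepsilon x}$. Given $\mathcal F_{u_j-1}$, the expected number of runs in the window is at most $1+qw\le3$.

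By (6), an active window has $\Phi(u_j)\le2w$. This condition is $\mathcal F_{u_j-1}$-measurable, so
$$
\mathbb ED_s\le C\,\mathbb E\sum_j\frac{\mathbf 1\{u_j<\zeta,\ \Phi(u_j)\le2w\}}{n(u_j)}.
$$
The term $j=0$ is at most $1/\beta$. If $j\ge1$ and $\Phi(u_j)\le2w$, then (6) gives $\Phi(u)\le4w$ for all $w$ rounds $u$ of the preceding window. These rounds also have $n(u)\le n(u_j)$. Therefore
$$
\mathbb ED_s\le C/\beta+Cq\,\mathbb E\Sigma. \tag{8}
$$

### B.4 Bounding $\Sigma$

Every entry of column $s$ of $P$ is at least $\alpha q$. We may therefore generate the chain as follows, enlarging the filtration accordingly. In each round, an independent *reset* occurs with probability $\alpha q$ and sets the state to $s$. Otherwise the state follows the residual kernel.

Let $\ell=\lceil7K/\varepsilon\rceil+1$. Consider a round $u<\zeta$ with $\Phi(u)\le4w$. Say that a *trial* starts at $u$ if there is a reset at $u$, and the next $\ell w-1$ rounds have state $s$ and no reset. Given $\mathcal F_{u-1}$, this has probability at least $\alpha q(1-2q)^{\ell w}\ge\theta q$. The trial *succeeds* if good arms receive at least $w$ of its $\ell w$ pulls.

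We claim that a trial succeeds with conditional probability at least $\varepsilon/2$, provided $\kappa\le1/(8c\ell)$. During the trial, the successive rewards of each arm can be read from an i.i.d. sequence. Put $y=\hat J(u)$. By (5), $y\in[v-4\varepsilon,v-\varepsilon]$. Let $g$ attain $J(u)$, and consider two events.

- All partial sums of $r-(v-\varepsilon)$ along the sequence of $g$ are nonnegative. By Lemma 2, this has probability at least $\varepsilon$.
- For each bad arm and each $k\le\ell w$, its first $k$ rewards sum to at most $k(v-5\varepsilon)+w$. By Hoeffding's inequality, this has probability $1-o(1)$.

On the first event, (F2) gives $I_g\ge y$ throughout the trial. A bad arm is then played only when its credit at level $y$ is nonnegative.

Suppose both events hold and a bad arm $a$ is played $k+1$ times, the last time in round $u'$. With $N=N_a(u)\le u$,
$$
\sqrt{B_{u'}(N+k)}-\sqrt{B_uN}\le\sqrt{B_{u'}k}+\sqrt{(B_{u'}-B_u)N}\le\sqrt{B_{2T}\,\ell w}+\sqrt{c\ell w}\le w.
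$$
The last step uses the restriction on $\kappa$. Since $Q_a(u;y)\le\Phi(u)\le4w$, we obtain
$$
0\le Q_a(u';y)\le4w+(w-\varepsilon k)+w.
$$
Thus $k\le6w/\varepsilon$. Bad arms receive at most $7Kw/\varepsilon\le(\ell-1)w$ pulls in total, which proves the claim.

Trials do not overlap, because each contains exactly one reset, in its first round. So the $i$-th successful trial starts with $n(u)\ge\max\{\beta,(i-1)w\}$. Taking conditional expectations round by round gives
$$
\theta q\,\mathbb E\Sigma\le\mathbb E\sum_{\text{successful }u}\frac1{n(u)}\le\frac1\beta+\frac{1+\log T}{w}. \tag{9}
$$

### B.5 Conclusion

Combining (8) and (9) and summing over states gives
$$
\mathbb E[L_{t_0}-L_\zeta]\le C(1/\beta+q+\kappa),
$$
where $C$ does not depend on $\kappa$. Choose $\kappa$ small and then $q$ small. By Markov's inequality, $L_T\ge v-3\varepsilon$ with probability as close to one as we wish. On that event, (4) gives, for all $t\in[t_0,T]$,
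$$
t\,\bar r_t=\sum_a\Big(N_a(t)I_a(t)-\sqrt{B_tN_a(t)}\Big)\ge(t-1)(v-3\varepsilon)-K-\sqrt{KB_tt}.
$$
For $t\ge1/q$, this is at least $t(v-4\varepsilon)$. ∎

## C Proofs of Theorem 1(b), Theorem 1(c) and Theorem 2

We first show that an average reward far from every $\bar\mu_a$ requires frequent switching. We then bound the total amount of switching.

Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/100$. The terms $o(1)$ below vanish as $q\to0$.

### C.1 A law of large numbers

Divide time into *cells* of length $Dw$, where $D=\lceil8K^2/(\alpha\delta^2)\rceil$. For cell $j$, put
$$
\xi_j=\sum_a\Big|\sum_{u\in\text{cell }j}(Y_{u,a}-\bar\mu_a)\Big|\le KDw.
$$
By (2), each inner sum has conditional second moment at most $2Dw/(\alpha q)$ given the earlier cells. So $\xi_j$ has conditional mean at most $\delta Dw/2$.

By Azuma's inequality and a union bound, we can choose a constant integer $A_0\ge D/\delta$ such that the event
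$$
\mathcal L=\Big\{\sum_{\text{cells }j\subset[1,t)}\xi_j\le\delta t\ \text{ for all }t\ge A_0w\Big\}
$$
has probability at least $1-\varepsilon$. On $\mathcal L$, for every arm $a$, every $t\ge A_0w$ and every interval $H\subset[1,t)$,
$$
\Big|\sum_{u\in H}(Y_{u,a}-\bar\mu_a)\Big|\le\delta t+2Dw\le3\delta t. \tag{10}
$$

A *range* is an integer interval $[t_-,t_+]$ with $t_-\ge A_0w$ and $\log t_+\le(1+\delta)\log t_-$. Fix a range and a threshold $z>0$.

- A switch $\tau$ in the range is *high* if $U_\tau\ge z$.
- A time $t$ in the range is *exceptional* if $\bar r_t>z+\varepsilon$ and $|\bar r_t-\bar\mu_a|>\varepsilon$ for every $a$.

For each cell $i$ containing a high switch, let $\sigma_i$ be its first high switch. Put $Z=\sum_iw/\sigma_i$.

### C.2 Exceptional times require switches

**Lemma 3.** On $\mathcal L$, we have $\sum_{t\text{ exceptional}}1/t\le C(1+Z)$.

*Proof.* Times below $t_-/\delta^2$ contribute at most $C$. Let $t\ge t_-/\delta^2$ be exceptional, let $a=a_t$, and let $\tau$ be the start of its block. If $\tau\le\delta t$, then (10) gives $|\bar r_t-\bar\mu_a|\le4\delta$, a contradiction. So $\tau>\delta t$, and $\tau$ is a switch.

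*Case 1: $\bar r_t>\bar r_\tau+\varepsilon/2$.* Then
$$
\sum_{\tau\le u<t}(r_u-\bar r_\tau)=t(\bar r_t-\bar r_\tau)>\varepsilon t/2.
$$
By (10), $\bar\mu_a\ge\bar r_\tau+\varepsilon/2-3\delta$. Put $y=U_\tau+\delta$. Lemma 1(3) gives $y\le\bar r_\tau+2\delta$, so $\bar\mu_a\ge y+\varepsilon/4$.

While the other arms stay idle within the range, (F3) bounds their indices by $U_\tau\sqrt{1+\delta}\le y$. Suppose $a$ is played throughout $[\tau,t')$, where $t\le t'\le t_+$. Then (F2) and (10) give
$$
Q_a(t';y)\ge-\delta t+(\varepsilon/2-2\delta)t+(\varepsilon/4)(t'-t)-3\delta t'>0.
$$
So $a$ is also played in round $t'$. By induction, $\tau$ is the start of the block containing $t_+$. All times in Case 1 therefore lie in a single interval $[\tau,\tau/\delta)$, and they contribute at most $C$.

*Case 2: $\bar r_t\le\bar r_\tau+\varepsilon/2$.* Lemma 1(4) gives $|\bar r_t-\bar r_\tau|\le\varepsilon/2$. Hence $\bar r_\tau>z+\varepsilon/2$, and $|\bar r_\tau-\bar\mu_b|>\varepsilon/2$ for every arm $b$. By Lemma 1(3), every switch $u\in[\delta\tau,\tau]$ has $U_u\ge U_\tau-o(1)$, and so is high.

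At time $\tau$, every sample mean is at most $U_\tau$, and their weighted average is $U_\tau-o(1)$. Thus $\sum_b|X_b(\tau)-U_\tau N_b(\tau)|=o(\tau)$, and consequently
$$
\sum_b|X_b(\tau)-\bar\mu_bN_b(\tau)|\ge\varepsilon\tau/3.
$$
We bound the same sum from above. Let $k$ be the number of cells inside $[\delta\tau,\tau)$ that contain a switch. These cells contribute at most $kDw$. On $\mathcal L$, the other cells inside this interval contribute at most $\delta\tau$. The first $\delta\tau$ rounds and the two incomplete cells contribute at most $3\delta\tau$. Hence $kDw\ge\varepsilon\tau/4$.

These $k$ cells therefore contribute at least $\varepsilon/(4D)$ to $Z$. Each of them satisfies $\sigma_i\le t\le\sigma_i/\delta^2$. Exchanging the order of summation gives
$$
\frac{\varepsilon}{4D}\sum_{t\text{ in Case 2}}\frac1t\le\sum_i\frac w{\sigma_i}\sum_{\sigma_i\le t\le\sigma_i/\delta^2}\frac1t\le CZ.\qquad∎
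$$

### C.3 The switching budget

**Lemma 4.** If $z=v+\varepsilon$, then $\mathbb EZ\le C$. If $z=\varepsilon$ and the support condition of Theorem 1(c) holds, then $\mathbb EZ\le Cw$.

*Proof.* Define
$$
\Psi(t)=\sqrt{\log t_-}\ \sum_a\min_{K<u\le t}\tilde I_a(u).
$$
This potential is nonnegative and nonincreasing. At a switch $\tau$ in the range, Lemma 1 shows that every minimum is attained at $\tau$ and that $\Psi(\tau)\le2K$. Therefore, for any arm $a$, time $u\ge\tau$ and $d>0$,
$$
\tilde I_a(u)\le\tilde I_a(\tau)-d/\sqrt{\log\tau}\quad\Longrightarrow\quad\Psi(u)\le\Psi(\tau)-d/2. \tag{11}
$$
Recall that $\tilde I_a(t)=m_a(t)/\sqrt{\log t}+\sqrt{c/N_a(t)}$. So the premise of (11) holds if either $I_a$ or $m_a$ falls by $d$ between $\tau$ and $u$.

*The case $z=v+\varepsilon$.* Let $\tau_1$ be the first high switch, and let $\tau_{i+1}$ be the first high switch at or after $\tau_i+w$. The windows $[\tau_i,\tau_i+w)$ cover all high switches, and each meets at most two cells. Hence $Z\le2\sum_iw/\tau_i$.

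Let $E_i$ be the event that the total reward in window $i$ is at most $(v+\varepsilon/2)w$. Choose a state in which every mean is at most $v$. By (1), with conditional probability at least $\theta$, the chain reaches this state within $\varepsilon w/4$ rounds and stays until the window ends. Azuma's inequality, conditional on the state path, then gives $\mathbb P(E_i\mid\mathcal F_{\tau_i-1})\ge\theta/2$.

Call arm $a$ *light* in window $i$ if $N_a(\tau_i)<n_0:=64B_{2t_+}/\varepsilon^2$. Over all windows, light arms receive at most $K(n_0+w)$ pulls. The windows in which they receive more than $\varepsilon w/8$ pulls thus contribute at most $8K(n_0+w)/(\varepsilon t_-)\le C$ to $\sum_iw/\tau_i$.

Consider any other window, starting at $\tau=\tau_i$, and suppose that $E_i$ occurs. We show that $\Psi$ falls by at least $\theta w/\tau$ across it.

If the index of $a_\tau$ falls below $v+7\varepsilon/8$ in the window, this follows from (11). Otherwise every played arm has index at least $v+7\varepsilon/8$ when it is played. Arms that are not light have bonus at most $\varepsilon/8$. Those among them that are played therefore have $m_a(\tau)\ge v+3\varepsilon/4$. Let $k_a$ and $x_a$ be the pulls and reward of arm $a$ in the window. Then
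$$
\sum_{a\text{ not light}}\big(k_am_a(\tau)-x_a\big)\ge(1-\varepsilon/8)w(v+3\varepsilon/4)-(v+\varepsilon/2)w\ge\varepsilon w/8.
$$
The last step uses $v+3\varepsilon/4\le1$, which holds because this number is below a sample mean. Since
$$
m_a(\tau)-m_a(\tau+w)=\frac{k_am_a(\tau)-x_a}{N_a(\tau+w)},
$$
some sample mean falls by at least $\varepsilon w/(16K\tau)$. Now (11) gives the required decrease.

The windows are disjoint, so $\sum_i\mathbf 1\{E_i\}\,w/\tau_i\le C$ on every path. Taking conditional expectations gives $\mathbb EZ\le C$.

*The case $z=\varepsilon$.* At a high switch $\tau$, let the played arm have count $N$, sample mean $m$ and bonus $b$. Then $m+b/2\ge\varepsilon/2$. With $B_\tau$ held fixed, a reward $r$ changes its index by
$$
\frac{r-m}{N+1}-b\left(1-\sqrt{\frac N{N+1}}\right)\le\frac{r-m-b/2}{N+1}.
$$
By the support condition, $r\le\varepsilon/4$ with conditional probability at least $\theta$. In that case, (11) applies with $u=\tau+1$ and $d=\varepsilon/(4\tau)$. Hence $\mathbb E\sum_{\tau\text{ high}}1/\tau\le C$, and $\mathbb EZ\le Cw$. ∎

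### C.4 Completing the proofs

*Theorem 1(b).* Take $z=v+\varepsilon$. For a large constant $h$, define
$$
T_0=A_0w,\qquad T_1=\lceil e^hT_0\rceil,\qquad T_{j+1}=\lfloor T_j^{1+\delta}\rfloor\quad(j\ge1).
$$
For small $q$, each $[T_j,T_{j+1}]$ is a range. By Lemmas 3 and 4 and Markov's inequality, the probability that $\mathcal L$ holds and every time in this range is exceptional is at most $C/\log(T_{j+1}/T_j)$. These probabilities sum to at most $C/h+C/\log(1/q)$. So, for large $h$ and small $q$, with probability at least $1-2\varepsilon$, the event $\mathcal L$ holds and every range contains a non-exceptional time.

On this event, for each $T\ge T_1$ there is a non-exceptional $t\le T$ with $\log T\le(1+\delta)^2\log t$. It satisfies $\bar r_t\le\max\{z,\bar\mu^*\}+\varepsilon$. Let $\tau$ be the last switch in $(t,T]$, or put $\tau=t$ if there is none. Parts 2 and 3 of Lemma 1 give $\bar r_\tau\le\bar r_t+2\delta$. A single arm is played on $[\tau,T)$, so (10) gives
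$$
\bar r_T\le\max\{z,\bar\mu^*\}+\varepsilon+5\delta. \tag{12}
$$
Rescaling $\varepsilon$ proves (b).

*Theorem 1(c).* Take $z=\varepsilon$, $T_0=\lceil e^{hw}\rceil$ and $T_{j+1}=\lfloor T_j^{1+\delta}\rfloor$ for $j\ge0$. The failure probabilities now sum to at most
$$
\sum_j\frac{Cw}{\log(T_{j+1}/T_j)}\le\frac Ch.
$$
The same argument gives (12) for all $T\ge T_1$, and $T_1=e^{O(1/q)}$. Rescaling $\varepsilon$ proves (c). A union bound over the three parts completes Theorem 1.

*Theorem 2.* Use the ranges from part (b). Times in $[1/q,T_0]$ contribute at most $C$. The number of ranges needed to reach $T$ is
$$
O\left(1+\log\frac{\log T}{\log(1/q)}\right).
$$
By Lemmas 3 and 4, the expected weight of exceptional times on $\mathcal L$ is at most $C$ per range. At a non-exceptional time, either $\bar r_t\le v+2\varepsilon$ or $\bar r_t$ is within $\varepsilon$ of some $\bar\mu_a$. On the event of Theorem 1(a), both cases give $\operatorname{dist}(\bar r_t,\mathcal V)\le2\varepsilon$. Apply Markov's inequality and rescale $\varepsilon$. ∎

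## D Proofs for Example 2 and Theorem 3

**Verification of Example 2.** Until the chain first visits state 2, all rewards are zero and UCB1 plays an arm with the fewest pulls. Under this schedule, arm $a$ occupies exactly $w$ rounds of $(2w,4w]$. The first visit to state 2 falls on one of these rounds with probability at least $\frac12wq(1-q)^{4w}\ge\theta$. Call this round $\tau$.

Given this, all partial sums of $Y_{u,a}-1/8$ from $u=\tau$ are nonnegative with probability at least $1/8$. Indeed, Lemma 2 gives this bound for the stationary chain, and the event forces the first state to be 2.

Put $N=N_a(\tau)\ge w$. While the other arm is idle, its index is at most $\sqrt{B_t/N}$. After $k\ge1$ consecutive pulls from $\tau$, the index of $a$ is at least
$$
\frac{k}{8(N+k)}+\sqrt{\frac{B_t}{N+k}}\ge\sqrt{\frac{B_t}N}+\frac k{N+k}\left(\frac18-\sqrt{\frac{B_t}N}\right).
$$
So $a$ is played for as long as $B_t<w/64$. ∎

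**Proof of Theorem 3.** Let $p_t(a)=\mathbb P(a_t=a\mid\mathcal F_{t-1})$ and
$$
f_a(s)=\sum_{j\ge1}\big(\mathbb E[Y_{j,a}\mid s_0=s]-\bar\mu_a\big).
$$
By (2), $|f_a|\le1/(\alpha q)$. Moreover,
$$
\mathbb E[Y_{t,a}\mid\mathcal F_{t-1}]-\bar\mu_a=f_a(s_{t-1})-\mathbb E[f_a(s_t)\mid\mathcal F_{t-1}].
$$
Given $\mathcal F_{t-1}$, the action $a_t$ is independent of $(s_t,Y_t)$. Summation by parts therefore gives
$$
\mathbb E\sum_{t\le T}(r_t-\bar\mu_{a_t})=\mathbb E\sum_{t\le T}\sum_ap_t(a)\big(f_a(s_{t-1})-f_a(s_t)\big)\le\frac{2+\mathbb E\sum_{t<T}\|p_{t+1}-p_t\|_1}{\alpha q}.
$$
A success changes one posterior from $\mathrm{Beta}(i,j)$ to $\mathrm{Beta}(i+1,j)$. With $V\sim\mathrm{Beta}(i,j)$, the $L^1$ distance between these laws is
$$
\mathbb E\left|\frac V{\mathbb EV}-1\right|\le\sqrt{\frac j{i(i+j+1)}}\le i^{-1/2}.
$$
This also bounds $\|p_{t+1}-p_t\|_1$, because the action is a function of the independent posterior draws. A failure similarly gives the bound $j^{-1/2}$. Summing over the $2K$ counters and applying Cauchy–Schwarz gives $\sum_{t<T}\|p_{t+1}-p_t\|_1\le2\sqrt{2KT}$. The result follows from $\bar\mu_{a_t}\le\bar\mu^*$ and $2+2\sqrt{2KT}\le5\sqrt{KT}$. ∎
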